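# Heterogeneity as Overlap: Instance-Optimal Regret for Differential Reward Models with Arbitrary User and Time Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandits for mobile health (mHealth) often combine a linear differential reward, with user and time effects, and an unknown baseline reward. Variation across users and time is usually treated as a cost, and existing bounds on stage-averaged regret after $K$ stages are $\tilde O(\sqrt K)$. We show that this variation is what makes fast learning possible. For two actions, affine effects and a common context distribution, we determine the locally minimax regret of every regular instance, up to logarithmic factors. With an arbitrary time-varying baseline it is $\min\{K^{1/3},1/\tau\}$, where $\tau$ is the probability that two users have different optimal actions. Diverse users therefore permit polylogarithmic regret even if the baseline cannot be learned, while strong network cohesion forces polynomial regret. If each user also has an arbitrary baseline, variation over time plays the symmetric role. One polynomial-time algorithm attains all these rates without knowing $\tau$.

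## 1 Introduction

An mHealth application must repeatedly decide whether to send each user a prompt. The effect of a prompt differs between people and changes over a study. The outcome without a prompt is usually much harder to model than the effect. Huch et al. (2023; 2024) capture these features with additive user and time effects, an arbitrary baseline, and staged recruitment. Their algorithms remove the baseline by randomizing every decision, and they use a network penalty to exploit similarity between users.

This leaves a basic question open. How much does an unknown baseline cost, and which populations are easy to learn from?

Consider two users who should be treated above different thresholds. Between the thresholds, one is treated and the other is not. Both decisions are optimal, and comparing them cancels a shared baseline. Disagreement thus supplies overlap at no cost. If all users have the same threshold, however, the baseline can absorb any common change in the effect. The learner must then pay for overlap by taking wrong actions.

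We show that this mechanism determines the regret. Our contributions are:

1. **An algorithm** that centers each action at the average rule of the population. It handles general features, several treatments, and arbitrary baselines for every user and every time. It never estimates a baseline.
2. **Matching upper and lower bounds** at every regular two-action instance. The regret is an explicit sum with one term per user and one per time.
3. **Consequences for pooling.** Diversity among users lowers the cost of learning time effects. Variation over time lowers the cost of learning user effects. Strong cohesion makes every algorithm pay polynomial regret, even if the user effects are revealed.

Section 2 reviews earlier work, and Section 3 gives the model. Section 4 states the algorithm and the theorems, Section 5 evaluates them in examples, and Section 6 discusses their limits. The theorems are proved in the appendices.

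## 2 Related Work

The closest works are Huch et al. (2023) and its revision, RoME (Huch et al., 2024). We take the model and recruitment scheme from them. Both report stage-averaged regret $\tilde O(\sqrt K)$, and neither gives a matching lower bound. RoME competes with a policy whose action probabilities are clipped. We use the unclipped benchmark of the first version. We add the assumption that contexts have a common law, and we allow user-specific baselines. Tomkins et al. (2021) pool across users and time with a linear baseline.

**Partially linear bandits.** Greenewald et al. (2017) and Krishnamurthy et al. (2018) remove the baseline by centering each action at its own assignment probability. Kim et al. (2025) obtain logarithmic regret for fixed arms with a positive gap. These estimators learn nothing from a deterministic decision. Our elimination rule follows Krishnamurthy et al., but our centering does learn from such decisions.

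**Free exploration.** Logarithmic regret under a margin condition is known when the whole reward is linear (Goldenshluger & Zeevi, 2013; Bastani et al., 2021). Schmit & Riquelme (2018) show that diverse private preferences can supply exploration. These models have no arbitrary baseline. The exponent $1/3$ corresponds to the classical margin rate in classification (Tsybakov, 2004).

**Graph bandits.** Laplacian-regularized bandits benefit from similarity between neighbors (Cesa-Bianchi et al., 2013; Yang et al., 2020; Wu & Amini, 2026). Corollary 1 shows that this dependence can reverse when time effects and baselines are unknown.

**Causal inference.** Centering goes back to Robinson (1988), and our weights are the overlap weights of Li et al. (2018). Averaged propensities appear in off-policy evaluation (Agarwal et al., 2017) and sequential experiments (Li & Simchi-Levi, 2026). Cattaneo et al. (2021) compare groups with different cutoffs, and Lansdell et al. (2019) connect bandits to regression discontinuity. Here the cutoffs are themselves being learned, and the number of parameters grows with the study.

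## 3 Model and Problem Statement

A *cell* $(i,t)$ is the $t$-th decision for user $i$. The study is a finite set $\mathcal O$ of cells, visited in a fixed order. If $(i,t)\in\mathcal O$, then every other $(j,u)$ with $j\le i$ and $u\le t$ belongs to $\mathcal O$ and is visited earlier. Staged recruitment is the case $\mathcal O_K=\{(i,t):i+t\le K+1\}$. Write $N$ for the number of users, $T$ for the number of times, $\nu=|\mathcal O|\ge3$, and $\ell=\log\nu$.

At each cell the learner sees a context $S_{i,t}$, chooses $A_{i,t}\in\{0,\dots,q\}$, and receives

$$R_{i,t}=g_i^{\rm user}(S_{i,t})+g_t^{\rm time}(S_{i,t})+x(S_{i,t},A_{i,t})^\top\theta_{i,t}+\epsilon_{i,t},\qquad \theta_{i,t}=\theta+\theta_i^{\rm user}+\theta_t^{\rm time}.\tag{1}$$

The features $x(s,a)\in\mathbb R^p$ are known, with $x(s,0)=0$. The baselines are fixed measurable functions with no assumed smoothness. The model of Huch et al. has $g^{\rm user}\equiv0$.

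**Assumption 1.** *The pairs $(S_{i,t},\epsilon_{i,t})$ are independent across cells. The contexts have a common unknown law $P$. Given the context, the error has mean zero and is sub-Gaussian with variance factor $1$.*

**Assumption 2.** *A known $B$ bounds $\|x(s,a)\|$, $\|\theta_{i,t}\|$, $|g_i^{\rm user}|$ and $|g_t^{\rm time}|$.*

Let $a^*_{i,t}(s)$ be an optimal action, and let $\mathrm{gap}_{i,t}(s,a)$ be the mean reward lost by choosing $a$. The total regret and the stage-averaged regret are

$$\mathrm{Reg}(\mathcal O)=\mathbb E\sum_{(i,t)\in\mathcal O}\mathrm{gap}_{i,t}(S_{i,t},A_{i,t}),\qquad \mathbf{Regret}_K=\sum_{k=1}^K\frac{\mathrm{Reg}(\mathcal O_k)-\mathrm{Reg}(\mathcal O_{k-1})}{k}.$$

A *rule* $\pi(a|s)$ maps contexts to distributions on actions. We write $\mathbb E_S$ for integration against $P$, $z^{\otimes2}=zz^\top$, and $\|z\|_M^2=z^\top Mz$.

### 3.1 Lines and Disagreement

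*Row* $i$ consists of the cells of user $i$, and *column* $t$ consists of the cells at time $t$. A *line* is a row or a column. We number the cells of a line $\Lambda$ as $1,\dots,|\Lambda|$ in the order visited.

Columns are *confounded* if $g^{\rm time}$ is unknown, and *unconfounded* if it is known to be zero. The same terms apply to rows and $g^{\rm user}$. For a confounded line, define its *disagreement*

$$\tau_\Lambda(n)=\frac1{n^2}\sum_{j,k\le n}\alpha_{jk},\qquad \alpha_{jk}=P\big(a_j^*(S)\ne a_k^*(S)\big).$$

For an unconfounded line, set $\tau_\Lambda\equiv1$. With $1/0=\infty$, the complexity of an instance is

$$\mathcal R=\sum_\Lambda r_\Lambda,\qquad r_\Lambda=\max_{n\le|\Lambda|}\ \min\Big\{n^{1/3},\frac1{\tau_\Lambda(n)}\Big\}\ge1.\tag{2}$$

**Definition 1.** *An instance is $\gamma$-regular if the following hold.*

- *There are two actions, and $x(s,1)=(1,s)$.*
- *$P$ is supported on a convex body $\mathcal S\subset\mathbb R^{p-1}$, where it has a density in $[1/B,B]$.*
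- *Each effect $\Delta_{i,t}(s)=x(s,1)^\top\theta_{i,t}$ has $\max_{\mathcal S}\Delta_{i,t}\ge\gamma$ and $\min_{\mathcal S}\Delta_{i,t}\le-\gamma$.*

The last condition says that treatment helps in some contexts and harms in others. Nothing is assumed about the distribution or order of the user and time effects.

### 3.2 Population-Centered Differential Reward

We randomize uniformly on row 1, column 1 and the diagonal. Call these cells *anchors*.

Fix a column $t\ge2$, and give its cell $(j,t)$ the *partner* $(j,1)$. At the same context and action, the two mean rewards differ by

$$g(s)+x(s,a)^\top b,\qquad g=g_t^{\rm time}-g_1^{\rm time},\quad b=\theta_t^{\rm time}-\theta_1^{\rm time}.\tag{3}$$

This difference does not depend on $j$. Rows $i\ge2$ are treated symmetrically, with partners in row 1.

Let $\p i_j$ be the rule used in cell $j$ of the line. Let $(S_j,A_j,R_j)$ be its data, and let primes denote the partner's data. For any rule $\rho$, put $x_\rho(s)=\sum_a\rho(a|s)x(s,a)$ and

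$$Y_j(\rho)=\big(x(S_j,A_j)-x_\rho(S_j)\big)R_j-(q+1)\,\pi_j(A_j'|S_j')\big(x(S_j',A_j')-x_\rho(S_j')\big)R_j',$$

$$U_j(\rho)=\chi\sum_a\rho(a|S_j)\big(x(S_j,A_j)-x(S_j,a)\big)^{\otimes2}.$$

Before cell $n$ we use cells $j=2,\dots,n-1$. On a confounded line, let $\chi=1/2$ and let $\bar\pi$ be the average of their rules. On an unconfounded line, let $\chi=1$ and let $\bar\pi$ always choose action $0$. We estimate $b$ by

$$\hat b=\hat W^{-1}\sum_jY_j(\bar\pi),\qquad \hat W=\lambda I+\sum_jU_j(\bar\pi).\tag{4}$$

Empty sums are zero. The matrix $\hat W$ grows whenever the rules disagree, even if each of them is deterministic.

It remains to estimate $\theta_{1,1}=\theta_{k,1}+\theta_{1,k}-\theta_{k,k}$. For an anchor $c$, let $Z_c=(x(S_c,A_c)-x_{\rm unif}(S_c))R_c$. Let $G_k$ be the covariance of $x(S_{k,k},a)$ for uniform $a$. At cell $(i,t)$, set

$$\hat\theta_{1,1}=\Big(\lambda I+\sum_kG_k\Big)^{-1}\sum_k(Z_{k,1}+Z_{1,k}-Z_{k,k}),\qquad 2\le k<\min(i,t).\tag{5}$$

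## 4 Population-Centered Elimination

### 4.1 Algorithm

Positive constants $c,C,C_1,\dots$ depend only on $p,q,B$. In statements about regular instances, $c$ and $C$ may also depend on $\gamma$ and $\mathcal S$.

---

**Algorithm 1** Population-Centered Elimination

**Set** $\lambda=C_1\ell$ and $\beta=C_2\ell$. At an anchor, use the uniform rule. At any other cell:

1. Compute (4) for its row and its column, and compute (5).
2. Set $\hat\theta=\hat\theta_{1,1}+\hat b_{\rm row}+\hat b_{\rm col}$ and $M=\beta(\hat W_{\rm row}^{-1}+\hat W_{\rm col}^{-1})$.
3. Round each entry to the nearest multiple of $\nu^{-2}$ in $[-\nu,\nu]$, obtaining $\tilde\theta$ and $\tilde M$.
4. In context $s$, choose uniformly among the actions $a$ such that, for every $a'$,
$$\big(x(s,a')-x(s,a)\big)^\top\tilde\theta\le\|x(s,a')-x(s,a)\|_{\tilde M}.$$

---

The algorithm inverts only $p\times p$ matrices and runs in polynomial time. It does not use $P$, $\gamma$ or the disagreements.

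### 4.2 Regret Analysis

Our first result holds for all features, context laws and numbers of actions. Fix a line and let $x_j^*(s)=x(s,a_j^*(s))$. Let $\bar x_n^*$ be the average of $x_1^*,\dots,x_n^*$ if the line is confounded, and zero otherwise. Define

$$V_n^*=\sum_{j\le n}\mathbb E_S(x_j^*-\bar x_n^*)^{\otimes2},\qquad H_n(\delta)=\sum_{j\le n}\mathbb E_S\max_a\big(x(S,a)-x_j^*(S)\big)^\top(\theta_j+\delta).$$

The matrix $V_n^*$ is the information supplied by optimal play. The quantity $H_n(\delta)$ is the regret from overlooking a shift $\delta$ in the line's effect. Put

$$\omega_\Lambda(n)=\sup\{H_n(\delta):\delta^\top(V_n^*+I)\delta\le C_3\ell\},$$

$$\phi_\Lambda(n)=\inf_{h>0}\Big\{\frac1h+\sum_{j\le n}\mathbb E_S\max_a\ \mathrm{gap}_j(S,a)\,\mathbf 1\{\mathrm{gap}_j(S,a)\le h\}\Big\}.$$

Thus $\omega$ is the cost of relying on free overlap, and $\phi$ is the cost of creating overlap by randomization.

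**Theorem 1.** *Under Assumptions 1 and 2, for suitable $C_1,C_2,C_3$, Algorithm 1 satisfies*

$$\mathrm{Reg}(\mathcal O)\le C(N+T)+C\ell^3\sum_\Lambda\max_{n\le|\Lambda|}\min\{\phi_\Lambda(n),\omega_\Lambda(n)\}.$$

Our main result identifies the regret at every regular instance.

**Theorem 2.** *Consider a $\gamma$-regular instance satisfying Assumptions 1 and 2.*

*(a) Algorithm 1 has $\mathrm{Reg}(\mathcal O)\le C\ell^4\,\mathcal R$.*

*(b) Suppose the errors are standard normal, and choose either the rows or the columns. There is a finite set of neighboring instances with these properties.*

- *Each neighbor changes only the intercepts, and if confounded the baselines, of chosen lines. The change on line $\Lambda$ is at most $1/r_\Lambda$.*
- *Each neighbor is $\gamma/2$-regular, satisfies Assumption 2 with $B+1$, and has complexity at most $C\mathcal R$.*
- *Every algorithm, even one that knows $P$ and this set, has on some neighbor*
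$$\mathrm{Reg}(\mathcal O)\ge c\sum_{\Lambda\text{ chosen}}r_\Lambda.$$

Either the rows or the columns carry at least half of $\mathcal R$. For that choice, the minimax regret over the neighbors lies between $c\mathcal R$ and $C\ell^4\mathcal R$. This is the sense in which $\mathcal R$ is the locally minimax regret.

Under staged recruitment, the proofs also bound $\mathrm{Reg}(\mathcal O_k)$ for every $k\le K$, with the same $\ell$. The set $\mathcal O_k$ has $2k$ lines. Summing over dyadic ranges of $k$ gives

$$\mathbf{Regret}_K\le C\ell^5\max_\Lambda r_\Lambda,\qquad\text{while every algorithm has}\quad\mathbf{Regret}_K\ge\mathrm{Reg}(\mathcal O_K)/K.\tag{6}$$

The same summation applies to Theorem 1. Since $\phi_\Lambda(n)\le2\sqrt n$, we always have $\mathbf{Regret}_K=\tilde O(\sqrt K)$.

Fast rates also extend to several treatments. Suppose that, in every cell, some action other than $a^*$ has gap at most $h$ with probability $O(h)$. Then $\phi_\Lambda(n)=O(n^{1/3})$ and $H_n(\delta)=O(n\|\delta\|^2)$. If also $V_n^*+I\succeq\tau nI$ on every line, then $\mathbf{Regret}_K=\tilde O(\min\{K^{1/3},1/\tau\})$.

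## 5 Examples

We consider regular instances under staged recruitment.

### 5.1 The Price of the Baseline

Suppose that, for $n\ge2$, the disagreement is of order $\tau_{\rm user}$ on confounded columns and $\tau_{\rm time}$ on confounded rows. Theorem 2 and (6) give the following rates, up to logarithmic factors.

| Unknown baselines | Locally minimax $\mathbf{Regret}_K$ |
|---|---|
| None | $1$ |
| Time, as in Huch et al. | $\min\{K^{1/3},\,1/\tau_{\rm user}\}$ |
| User | $\min\{K^{1/3},\,1/\tau_{\rm time}\}$ |
| Both | $\min\{K^{1/3},\,1/\tau_{\rm user}+1/\tau_{\rm time}\}$ |

With constant disagreement, even a perfect baseline model saves only logarithmic factors. With no disagreement, it saves a factor $K^{1/3}$.

### 5.2 Network Cohesion

Take a connected graph on the $K$ users whose Laplacian has spectral gap $\lambda_2$. Let $\mathcal E=\sum_{i\sim j}\|\theta_i^{\rm user}-\theta_j^{\rm user}\|^2$ be the cohesion penalty.

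**Corollary 1.** *Suppose the columns are confounded and the errors are standard normal. On some neighbor with the same user effects, any given algorithm has*

$$\mathbf{Regret}_K\ge c\min\big\{K^{1/3},\ (\lambda_2K/\mathcal E)^{1/2}\big\}.$$

*Proof.* Lemma 4(a) gives $\alpha_{jk}\le C\|\theta_j^{\rm user}-\theta_k^{\rm user}\|$ within a column. The squared deviations of the user effects from their mean sum to at most $\mathcal E/\lambda_2$. At least $K/2$ columns have length $n\ge K/2$, and by Cauchy–Schwarz these have $\tau_\Lambda(n)\le C(\mathcal E/(\lambda_2K))^{1/2}$. Apply Theorem 2(b) to the columns, then (6). □

### 5.3 Habituation

Let both baselines be unknown, and let $\tau_{\rm user}$ be of constant order. Suppose that time adds an intercept $v_t$ to the effect. By Lemma 4(a), each row has $\alpha_{tu}\asymp|v_t-v_u|$. The shape of habituation then sets the regret exponent.

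| Time effect $v_t$, up to a fixed factor | Row disagreement, $n\ge2$ | Locally minimax $\mathbf{Regret}_K$ |
|---|---|---|
| $(-1)^t$ | $1$ | $1$ |
| $t^{-\eta}$, $0<\eta<1$ | $n^{-\eta}$ | $K^{\min(\eta,1/3)}$ |
| $t/K$ | $n/K$ | $K^{1/4}$ |
| $0$ | $0$ | $K^{1/3}$ |

The stationary study is the hardest.

## 6 Discussion and Future Work

An unknown baseline is cheap when the cells that share it have different optimal actions, and expensive when they agree. For regular instances, (2) measures this cost up to logarithmic factors.

The results have several limits:

- The lower bound covers two actions and affine effects. For general features and several treatments we prove only Theorem 1. We have not tracked the dependence on dimension.
- Population centering uses the common context law. Unknown user-specific laws would call for estimated density ratios, which is a natural role for debiased machine learning.
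- We treat the time effects as separate parameters. Known smoothness strong enough to exclude the neighbors in Theorem 2(b) could reduce the regret.
- Actions do not affect later contexts or rewards, and the benchmark is unclipped.

# Appendices

## A Regret Bound

The upper bounds are trivial when $\nu$ is below a constant, so we assume that it is large.

### A.1 Cancellation of the Baselines

Fix a line other than row 1 and column 1. Abbreviate $x_a=x(S,a)$, and define

$$y_j(\rho)=\mathbb E_S\sum_a\pi_j(a|S)(x_a-x_\rho)\big(g(S)+x_a^\top b\big),\qquad u_j(\rho)=\chi\,\mathbb E_S\sum_{a,a'}\pi_j(a|S)\rho(a'|S)(x_a-x_{a'})^{\otimes2}.$$

Summing over the cells used in (4), let $V=\sum_ju_j(\bar\pi)$ and $W=\lambda I+V$.

**Lemma 1.** *There is a filtration in which $\pi_j$ is predictable and, for each fixed $\rho$, the variables $Y_j(\rho)$ and $U_j(\rho)$ are adapted with conditional means $y_j(\rho)$ and $u_j(\rho)$. Moreover, $\sum_jy_j(\bar\pi)=Vb$ on every sample path.*

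*Proof.* Give each cell an independent seed containing its context, its error and the randomness for its action.

For $i,t\ge2$, the rule $\pi_{i,t}$ depends only on seeds in the rectangle $[i]\times[t]$ other than those at $(i,t)$, $(i,1)$ and $(1,t)$. This follows by induction. Equations (4) and (5) do not read these three cells. Earlier rules in row $i$ use neither $(i,1)$ nor column $t$. Earlier rules in column $t$ use neither $(1,t)$ nor row $i$.

For column $t$, let $\mathcal F_j$ be generated by all seeds except those at $(k,t)$ and $(k,1)$ for $k>j$. Then $\pi_j$ is $\mathcal F_{j-1}$-measurable. The seeds of cell $j$ and its partner are independent of $\mathcal F_{j-1}$. The weight $(q+1)\pi_j$ converts the partner's uniform action into an action drawn from $\pi_j$, so (3) gives the stated means. Rows are symmetric.

Suppose that the line is confounded and that $m\ge1$ cells are used. Then $\sum_j\pi_j=m\bar\pi$, so the coefficient of $g(S)$ in $\sum_jy_j(\bar\pi)$ vanishes. What remains is $Vb$, where

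$$V=m\,\mathbb E_S\operatorname{Cov}_{a\sim\bar\pi(\cdot|S)}(x_a).\tag{7}$$

On an unconfounded line, $g=0$ and $x_{\bar\pi}=0$, so the identity is immediate. □

### A.2 Preliminaries

The average $\bar\pi$ depends on the noise in (4), so $\sum_jY_j(\bar\pi)$ cannot be treated directly as a martingale. We use the fact that all our quantities are affine in $\rho$.

**Lemma 2.** *With probability at least $1-1/\nu$, at every non-anchor cell $(i,t)$ and for every $z$,*

$$|z^\top(\tilde\theta-\theta_{i,t})|\le\|z\|_{\tilde M}\le C\sqrt\ell\,\max\big\{\|z\|_{W_{\rm row}^{-1}},\|z\|_{W_{\rm col}^{-1}}\big\}.$$

*Proof.* Since $e^X\le1+X+X^2e^{|X|}$, Ville's inequality shows that any adapted sequence satisfies

$$\sum_{j\le n}(X_j-\mathbb E_{j-1}X_j)\le\sum_{j\le n}\mathbb E_{j-1}\big[X_j^2e^{|X_j|}\big]+\kappa\quad\text{for all }n,\tag{8}$$

with probability at least $1-e^{-\kappa}$.

Fix a line, a rule $\rho$, and a vector $\delta$ with $\|\delta\|\le1$. We apply (8) in two ways.

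- Take $X_j=\delta^\top(Y_j(\rho)-U_j(\rho)b)$. The coefficients of $R_j$ and $R_j'$ are bounded. By Jensen's inequality, their conditional second moments are at most $C\delta^\top u_j(\rho)\delta$. Also $(\delta^\top U_jb)^2\le C\delta^\top U_j\delta$. The rewards are conditionally sub-Gaussian with bounded means, so $\mathbb E_{j-1}[X_j^2e^{|X_j|}]\le C\delta^\top u_j(\rho)\delta$.
- Take $X_j=\pm c\,\delta^\top U_j(\rho)\delta$, with $c$ small enough that $|X_j|\le1/4$. Then $X_j^2e^{|X_j|}\le|X_j|/2$.

Because of rounding, all rules lie in a fixed set of size at most $\nu^C$, in which we include the uniform and control rules. Take a union bound over this set, the lines, and a $\nu^{-2}$-net of the unit ball, with $\kappa=C\ell$.

Each resulting inequality is affine in $\rho$. It therefore holds for every average of rules in the set, including the random average $\bar\pi$. Put $\xi=\sum_j(Y_j(\bar\pi)-U_j(\bar\pi)b)$. By Lemma 1,

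$$\delta^\top\xi\le C(\delta^\top V\delta+\ell),\qquad |\delta^\top(\hat W-W)\delta|\le\tfrac12\delta^\top V\delta+C\ell.\tag{9}$$

The matrices have norm $O(\nu)$, and the first inequality on the net forces $\|\xi\|=O(\nu)$. Hence (9) extends to the whole unit ball after enlarging $C$.

For $C_1$ large, (9) gives $W/2\preceq\hat W\preceq2W$. If $\xi\ne0$, choose $\delta=\sqrt\lambda\,W^{-1}\xi/\|\xi\|_{W^{-1}}$. Then $\|\delta\|\le1$ and $\delta^\top V\delta\le\lambda$, so $\|\xi\|_{W^{-1}}\le C\sqrt\ell$. Since $\hat W(\hat b-b)=\xi-\lambda b$, we obtain

$$\|\hat b-b\|_{\hat W}\le C\sqrt\ell.$$

Next consider (5). Let $\Gamma=\mathbb EG_k$ and $m=\min(i,t)-2$. The summands are independent across $k$, and $\mathbb EZ_c=\Gamma\theta_c$. The same argument, with $u_j$ replaced by $\Gamma$, gives

$$\|\hat\theta_{1,1}-\theta_{1,1}\|_{m\Gamma+\lambda I}\le C\sqrt\ell.$$

We always have $u_j(\rho)\preceq2(q+1)^2\Gamma$. One of the two lines uses exactly $m$ cells, and for that line $W\preceq C(m\Gamma+\lambda I)$. Its width therefore dominates the error in $\hat\theta_{1,1}$.

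Adding the three errors and taking $C_2$ large gives $|z^\top(\hat\theta-\theta_{i,t})|\le\|z\|_M/4$. We also have $(c/\nu)I\preceq M\preceq CI$, and hence $\|\hat\theta\|\le C$. For large $\nu$, rounding therefore gives $M/2\preceq\tilde M\preceq2M$ and $|z^\top(\tilde\theta-\hat\theta)|\le\|z\|_M/4$. Both claims follow. □

On this event no optimal action is eliminated. Thus, in every cell and for every $s$,

$$\pi_j(a_j^*(s)|s)\ge1/(q+1).\tag{10}$$

Let $W_j$ be the matrix $W$ before cell $j$ of a line, and put $\Sigma_j=\mathbb E_S\operatorname{Cov}_{a\sim\pi_j}(x_a)$.

**Lemma 3.** *On the event of Lemma 2,*

$$W_j\succeq\lambda I+\sum_{2\le k<j}\Sigma_k\qquad\text{and}\qquad W_j\succeq c\,(V_j^*+I).$$

*Proof.* On a confounded line, the first claim is (7) and the law of total variance. On an unconfounded line, $V$ is a sum of second moments, which dominate the covariances.

For the second claim, retain only optimal actions from the rules $\pi_k$ in the definition of $V$. By (10), $V\succeq(q+1)^{-2}V'$, where $V'$ is $V_j^*$ computed from cells $2,\dots,j-1$ only. A scatter matrix is smallest when centered at its own mean, so restoring the two omitted cells gives $V_j^*\preceq V'+8B^2I$. The ridge term absorbs the difference. □

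### A.3 Proof of Theorem 1

The anchors cost $O(N+T)$, and the failure event of Lemma 2 costs $O(1)$. Work on the event of that lemma.

For cell $j$ of a line, write $z=x_a-x_j^*$ and $w_j(z)=C\sqrt\ell\,\|z\|_{W_j^{-1}}$. A surviving action has gap at most $2\|z\|_{\tilde M}$, which is at most $w_j(z)$ for its row or for its column. It therefore suffices to bound, on each line, the sum over $j\ge2$ of

$$e_j=\mathbb E_S\sum_a\pi_j(a|S)\,\mathrm{gap}_j(S,a)\,\mathbf 1\{\mathrm{gap}_j(S,a)\le w_j(z)\}.$$

We use the potential and determinant-doubling arguments of Abbasi-Yadkori et al. (2011).

**Overlap from randomization.** For every $h>0$,

$$\mathrm{gap}\cdot\mathbf 1\{\mathrm{gap}\le w\}\le\mathrm{gap}\cdot\mathbf 1\{\mathrm{gap}\le h\}+w^2/h.$$

By (10), $\mathbb E_S\sum_a\pi_j(a|S)z^{\otimes2}\preceq2(q+1)\Sigma_j$. Let $D_j=\lambda I+\sum_{2\le k<j}\Sigma_k$. Since $\Sigma_j\preceq\lambda I$, Lemma 3 gives

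$$\sum_j\operatorname{tr}(W_j^{-1}\Sigma_j)\le2\sum_j\log\frac{\det D_{j+1}}{\det D_j}\le C\ell.$$

Hence $\sum_{j\le n}e_j\le C\ell^2\phi_\Lambda(n)$ for every $n$.

**Overlap from disagreement.** The matrices $Q_j=V_j^*+I$ increase with $j$. Split the line into at most $C\ell$ intervals according to $\lfloor\log_2\det Q_j\rfloor$. If $j$ lies in an interval ending at $n$, then $Q_n\preceq2Q_j\preceq CW_j$.

Let $\mathcal D$ consist of the $p$ columns of $\sqrt{C_3\ell}\,Q_n^{-1/2}$ and their negatives. Each is feasible in the definition of $\omega_\Lambda(n)$. For $C_3$ large, every $z$ has some $\delta\in\mathcal D$ with $z^\top\delta\ge2w_j(z)$. When $\mathrm{gap}\le w_j(z)$, this $\delta$ satisfies

$$z^\top(\theta_j+\delta)=z^\top\delta-\mathrm{gap}\ge\mathrm{gap}.$$

The integrands in $H_n$ are nonnegative, so the interval contributes at most $\sum_{\delta\in\mathcal D}H_n(\delta)\le2p\,\omega_\Lambda(n)$.

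**Overall bound.** Use the smaller of the two bounds on each interval, and sum over intervals and lines. □

## B Regular Instances

### B.1 Preliminaries

For a regular effect $\Delta(s)=x(s,1)^\top\vartheta$ and a vector $\delta$, write $f(s)=x(s,1)^\top\delta$. Let $|\delta|_\vartheta$ be the Euclidean distance from $\delta$ to the span of $\vartheta$. It measures the part of $\delta$ that moves the decision boundary.

**Lemma 4.** *(a) The density of $\Delta(S)$ is at most $C$ everywhere, and at least $c$ on $[-\gamma/2,\gamma/2]$.*

*(b) If $\|\delta\|\le\gamma/(2B)$, then $\mathbb E_S(|f|-|\Delta|)_+\le C|\delta|_\vartheta^2$.*

*(c) Let $\Delta'$ be another regular effect, and let $\mathcal W=\{s\in\mathcal S:\Delta(s)\Delta'(s)<0\}$ have probability $\alpha$. Then*

$$\mathbb E_S[f^2\mathbf 1_{\mathcal W}]\ge c\big(\alpha|\delta|_\vartheta^2+\alpha^3\|\delta\|^2\big).$$

*Proof.* (a) Regularity gives $c\le\|\nabla\Delta\|\le C$, which yields the upper bound. Now shrink $\mathcal S$ toward an interior point by a fixed factor close to $1$. On the smaller body, $\Delta$ still takes every value in $[-\gamma/2,\gamma/2]$. Each such level set thus passes through the center of a ball of radius $c$ inside $\mathcal S$. This yields the lower bound.

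(b) Write $\delta=\delta_0+\mu\vartheta$ with $\delta_0\perp\vartheta$. Since $\|\vartheta\|\ge\gamma/B$, we have $|\mu|\le1/2$. Hence $|f|-|\Delta|\le B\|\delta_0\|-|\Delta|/2$. Integrate using (a).

(c) Assume $\alpha>0$ and $\delta\ne0$. We have $P(|f|\le\varepsilon\|\delta\|)\le C\varepsilon$, because either $\|\nabla f\|\ge c\|\delta\|$ or $|f|\ge\|\delta\|/2$ throughout $\mathcal S$. Thus $|f|\ge c\alpha\|\delta\|$ on at least half of the mass of $\mathcal W$. This gives the second term.

For the first term we place a cone inside $\mathcal W$. By (a), some $s_0\in\mathcal W$ has $|\Delta(s_0)|\ge c\alpha$. After changing both signs if needed, $\Delta(s_0)>0>\Delta'(s_0)$. Take a ball of fixed radius in $\mathcal S$ whose center $o$ has $\Delta(o)=0$. It meets $\{\Delta=0\}$ in a disc.

- If $\Delta'(o)\le0$, take as base a half-disc on which $\Delta'\le0$, and take $s_0$ as apex.
- If $\Delta'(o)>0$, take as base a half-disc on which $\Delta'>0$. Take as apex $s_1=o-c'(s_0-o)$, with the constant $c'$ small enough that $s_1$ is in the ball. Then $\Delta(s_1)=-c'\Delta(s_0)<0<\Delta'(s_1)$.

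For one-dimensional contexts the base is the point $o$.

In both cases the interior of the cone lies in $\mathcal W$, and its volume is at least $c\alpha$. All such cones are affine images of one fixed cone. By equivalence of norms on affine functions, the average of $f^2$ over the cone is at least $c$ times its maximum on the base.

Finally, subtract from $f$ the multiple of $\Delta$ that removes its derivative normal to the base. This leaves $f$ unchanged on the base. The coefficients of the resulting function are at most $C\max_{\rm base}|f|$, so $\max_{\rm base}|f|\ge c|\delta|_\vartheta$. This gives the first term. □

### B.2 Proof of Theorem 2(a)

Fix a line and $n$, and write $\tau=\tau_\Lambda(n)$. Lemma 4(a) gives

$$\phi_\Lambda(n)\le\inf_{h>0}(1/h+Cnh^2)\le Cn^{1/3}.$$

Suppose that the line is confounded, and let $\mathcal W_{jk}$ be the set where $a_j^*$ and $a_k^*$ differ. Then

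$$\delta^\top V_n^*\delta=\frac1{2n}\sum_{j,k\le n}\mathbb E_S[f^2\mathbf 1_{\mathcal W_{jk}}].$$

The $\alpha_{jk}$ satisfy the triangle inequality, so $n^{-1}\sum_k\alpha_{jk}\ge\tau/2$ for every $j$. Lemma 4(c) and Jensen's inequality give

$$\delta^\top V_n^*\delta\ge c\,\tau\sum_{j\le n}|\delta|_{\theta_j}^2+c\,n\tau^3\|\delta\|^2.\tag{11}$$

On an unconfounded line, each treated region contains a ball of fixed radius. Hence $V_n^*\succeq cnI$, and (11) holds with $\tau=1$.

Suppose that $n\tau^3\ge C\ell$ for a sufficiently large $C$. By (11), every $\delta$ feasible for $\omega_\Lambda(n)$ has $\|\delta\|\le\gamma/(2B)$. Lemma 4(b) and (11) then give

$$H_n(\delta)\le\sum_{j\le n}\mathbb E_S(|f|-|\Delta_j|)_+\le C\ell/\tau.$$

Otherwise $n^{1/3}\le C\ell^{1/3}/\tau$. In either case, $\min\{\phi_\Lambda(n),\omega_\Lambda(n)\}\le C\ell\min\{n^{1/3},1/\tau\}$. Apply Theorem 1 and use $N+T\le\mathcal R$. □

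### B.3 Proof of Theorem 2(b)

We treat columns; rows are symmetric. The argument is of Assouad type.

**The perturbation.** For a column $\Lambda$, write $r=r_\Lambda$ and let $n$ attain the maximum in (2). Then $r^3\le n$ and $\tau_\Lambda(n)\le1/r$. For a small constant $c_0\le\min\{1,\gamma/2\}$, set

$$h=c_0\sqrt{r/n}\le c_0/r.$$

To *switch* the column, add $h$ to the intercept of its time effect. If it is confounded, also subtract $h\bar a(s)$ from its baseline, where $\bar a=n^{-1}\sum_{j\le n}a_j^*$. If it is unconfounded, put $\bar a=0$.

A switch changes the mean reward by $h(a-\bar a(s))$ in this column and nowhere else. It preserves the form (1), $\gamma/2$-regularity, and the bound $B+1$.

**The cost of one column.** Fix which other columns are switched. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the history through the $n$-th cell of this column, without and with its switch. Let $\mathrm{Reg}_0$ and $\mathrm{Reg}_1$ be the corresponding regrets in its first $n$ cells. We claim that

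$$\mathrm{Reg}_0+\mathrm{Reg}_1\ge cr.\tag{12}$$

We may assume that $\mathrm{Reg}_0\le r$. With $\varepsilon=\sqrt{r/n}$, Lemma 4(a) gives

$$\sum_{j\le n}\mathbb P_0\big(A_j\ne a_j^*(S_j)\big)\le Cn\varepsilon+r/\varepsilon\le C\sqrt{nr}.$$

Also $\sum_{j\le n}\mathbb E_S(a_j^*-\bar a)^2\le n\tau_\Lambda(n)\le n/r$. The chain rule for relative entropy now gives

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac{h^2}2\sum_{j\le n}\mathbb E_0\big(A_j-\bar a(S_j)\big)^2\le h^2\big(C\sqrt{nr}+n/r\big)\le Cc_0^2.$$

For $c_0$ small, Pinsker's inequality bounds the total variation distance by $1/2$.

Whatever rule is used in cell $j$, its regrets under the two instances sum to at least

$$\mathbb E_S\big[\min\{|\Delta_j|,|\Delta_j+h|\}\,\mathbf 1\{-h<\Delta_j<0\}\big]\ge ch^2.$$

Integrate this inequality against the minimum of the two laws, which has mass at least $1/2$, and sum over $j\le n$. Since $nh^2=c_0^2r$, this proves (12).

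Now let $J$ be any set of columns, and let the neighbors be the instances obtained by switching subsets of $J$. Averaging (12) over all subsets shows that some neighbor has regret at least $c\sum_{\Lambda\in J}r_\Lambda$. It remains to choose $J$ so that this sum is large and the complexity stays below $C\mathcal R$.

**Complexity of columns.** Unconfounded lines always cost $1$, so consider a confounded column with $r=r_\Lambda$. Prefixes of length $m\le r^3$ contribute at most $r$ to (2). Longer prefixes have $\tau_\Lambda(m)\ge1/r$.

By Lemma 4(a), a switch changes each $\alpha_{jk}$ by at most $Ch\le1/(2r)$, if $c_0$ is small. The column's cost therefore remains at most $2r$.

**Complexity of rows.** Give a pair of cells the weight $\alpha_{jk}$. Among the first $m$ cells of a confounded line, the heaviest matching has weight between $m\tau_\Lambda(m)/2$ and $m\tau_\Lambda(m)$. A uniformly random maximal matching gives the lower bound. For the upper bound, the triangle inequality bounds the weight of any matching by $\sum_j\alpha_{jk}$ for each $k$, and we average over $k$.

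Put each column in $J$ independently with probability $1/2$. Fix a confounded row with $r=r_\Lambda$ and a prefix of length $m>r^3$. The prefix has a matching of weight at least $m/(2r)\ge m^{2/3}/2$. Each matched pair avoids $J$ independently with probability $1/4$, and such pairs have the same weight in every neighbor.

By the Chernoff bound, these pairs have total weight at least $m/(16r)$, except on an event $F_m$ of probability at most $\exp(-m^{2/3}/64)$. Outside $F_m$, every neighbor has $\tau_\Lambda(m)\ge1/(16r)$. The largest cost of this row over all neighbors is therefore at most

$$16r+\sum_{m>r^3}m^{1/3}\mathbf 1_{F_m},$$

which has expectation at most $Cr$.

By Markov's inequality, with probability at least $3/4$ these largest costs sum over rows to at most $C\mathcal R$. By symmetry between $J$ and its complement, with probability at least $1/2$ the set $J$ carries at least half of the total cost of the columns. Some $J$ has both properties, which completes the proof. □
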